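\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{From $\ell_1$ to $\ell_0$: How Far Added Noise\\ Can Amplify the Implicit Bias of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sander, Sylvestre and Durmus (2024) showed that adding Gaussian noise to SGD on a Diagonal Linear Network has two effects. It pushes the implicit regularizer towards the $\ell_1$ norm, and it tilts the regularizer by a random linear term, which they bound as an error. We show that the tilt can carry the implicit bias beyond $\ell_1$, to the sparsest interpolator. We work in their continuous model, with $k$ groups of strongly correlated features. With a constant step size and an arbitrarily small noise level, Noisy-SGD recovers a $k$-sparse vector from $k+3$ samples, to any accuracy, with probability tending to one as the correlation tends to one. On the same data, basis pursuit misses the whole support, and GD and SGD stay at squared distance at least $(k-1)/2$ for every step size, initialization scale and stopping time. Matching lower bounds delimit the phenomenon: the window of step sizes is $1/k<\gamma<1/(k-1)$, and for features at distance $\eps$ the critical initialization is $\log(1/\alpha)\asymp\eps^{-2}$.
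\end{abstract}

\section{Introduction}

An overparametrized model can fit its training data in many ways, and the optimizer decides which fit is returned. For Diagonal Linear Networks (DLNs) this choice is explicit. Gradient Descent (GD) minimizes a convex potential that approaches the $\ell_1$ norm as the initialization $\alpha$ shrinks \citep{woodworth}. Stochastic Gradient Descent (SGD) minimizes the same potential with a smaller effective initialization \citep{pesme}.

Motivated by differentially private training, \citet{sander} studied Noisy-SGD, which adds Gaussian noise of level $\sigma$ to the stochastic gradients. They proved that the noise shrinks the effective initialization further, and also adds a random linear tilt to the potential. In their account the shrinkage is the benefit and the tilt is the price. This suggests that $\ell_1$ minimization is the best that added noise can achieve.

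We construct regression problems where it achieves much more, and where the tilt is the reason. All results concern the continuous model of \citet{sander}. Our contributions are as follows.

\begin{enumerate}
\item On grouped designs, we prove that no amount of shrinkage recovers the sparse vector. GD, SGD and basis pursuit all make an error of the order of the signal (Theorem~\ref{thm:lower}).
\item On the same designs, Noisy-SGD recovers the sparse vector (Theorem~\ref{thm:main}). It needs only $k+3$ samples, or a number independent of the dimension when the samples are i.i.d.\ Gaussian (Corollary~\ref{cor:gauss}).
\item Both ends of our step size window are sharp, as is our lower limit on the initialization. Moreover, on every design and from a small initialization, Noisy-SGD nearly minimizes a weighted $\ell_1$ norm (Proposition~\ref{prop:ceiling}). Near-ties in that norm, which our designs have, are therefore necessary.
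\end{enumerate}

\section{Background and Related Work}

\subsection{Noisy-SGD on Diagonal Linear Networks}

\paragraph{Continuous model.} Let $X\in\R^{n\times d}$ be the feature matrix divided by $\sqrt n$. We assume it has rank $n$ and write $X_j$ for its columns. Noiseless labels are generated by $\beta^*$. The predictor is $\beta=w_+^2-w_-^2$, the residual is $r=X(\beta-\beta^*)$, and the loss is $L=|r|^2/4$. Noisy-SGD with step size $\gamma$ is the maximal solution of
\begin{equation}\label{eq:sde}
dw_\pm=\mp(X^Tr)\odot w_\pm\,dt\pm2\sqrt{\gamma L}\;w_\pm\odot(X^TdB_t+\sigma\,d\tilde B_t),\qquad w_\pm(0)=\alpha\one,
\end{equation}
where $B$ and $\tilde B$ are independent standard Brownian motions. This is the model analysed in Appendix B of \citet{sander}. By SGD we mean $\sigma=0$, the flow of \citet{pesme}. By GD we mean $\gamma=0$.

\paragraph{Known implicit bias.} For small $\gamma$, Theorem 2 of \citet{sander} gives, with high probability, $\int L\,dt<\infty$ and convergence to an interpolator $\beta_\infty$. By their Proposition 2, $\beta_\infty$ minimizes $\phi_{\alpha_\infty}(\beta)-\ip{r_\infty}{\beta}$ among interpolators. Here $\phi$ is the hyperbolic entropy, $\alpha_\infty$ the effective initialization and $r_\infty$ the tilt. Their Proposition 3 bounds the distance from $\beta_\infty$ to the untilted minimizer $\beta^*_{\alpha_\infty}$.

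\subsection{Sparsity and Stability}

\paragraph{Sparse recovery by DLNs.} Label noise recovers sparse vectors \citep{haochen} and implicitly solves a weighted Lasso \citep{pillaud}. Finite steps reweight the hyperbolic entropy and shift its reference point \citep{even}. Closest in spirit, \citet{sanyal} show that this shift can favour sparse solutions for large-step GD, and bound the error through a null space constant. We know of no earlier proof that a two-layer DLN with added noise recovers, with high probability, a vector that $\ell_1$ minimization misses.

\paragraph{Selection by stability.} The idea that SGD can only end at stable minima is developed by \citet{wu} for mean-square stability, and by \citet{ziyin} and \citet{chemnitz} for almost sure stability. For isotropic noise that scales with the loss, \citet{wojtowytsch} relates the critical step size to the codimension of the set of minimizers. \citet{wang} obtain one-way jumps to low rank in linear networks with weight decay. Our proofs borrow the time change by the loss \citep{mori} and the logarithmic and fractional-power Lyapunov functions of \citet{khasminskii}. The new steps are to show that stability singles out the sparsest interpolator, and that the process finds it.

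\section{Implicit Bias of Noisy-SGD beyond $\ell_1$}

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We set $u_\pm=w_\pm^2$, $\xi=u_++u_-$, $h_j=|X_j|^2+\sigma^2$ and $\Lambda=\log(1/\alpha^2)$.

\subsection{A Ceiling for Every Design}

Define the clock $\tau=16\gamma\int_0^tL\,ds$, and let $\tau_\infty$ be its terminal value. The local martingale $\int4\sqrt{\gamma L}\,d(B,\tilde B)$ has bracket $\tau I$. It therefore equals $(\bar W_\tau,W_\tau)$ for a standard Brownian motion in $\R^n\times\R^d$, defined for all $\tau\ge0$ on an enlarged probability space. With $\lambda=-2\int_0^tr\,ds+\bar W_\tau$, It\^o's formula gives the mirror representation of \citet{sander}:
\begin{equation}\label{eq:mirror}
u_{\pm,j}=e^{-v_j\pm\theta_j},\qquad \beta_j=2e^{-v_j}\sinh\theta_j,\qquad v_j=\Lambda+\frac{h_j\tau}4,\qquad\theta_j=\ip{X_j}{\lambda}+\sigma W_{j,\tau}.
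\end{equation}
Thus $e^{-v_j}$ is the squared effective initialization, and $\sigma W$ produces the tilt.

\begin{lemma}\label{lem:conv}
Let $\gamma>0$. On $\{\tau_\infty<\infty\}$ the solution is global, and $u_\pm$ converge to positive limits with $r=0$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\mu=-2\int_0^tr\,ds$ is bounded on bounded time intervals, so \eqref{eq:mirror} excludes explosion. We have $\dot\mu=-2\nabla\Psi_t(\mu)$ with
$\Psi_t(\mu)=\sum_{j,\pm}a_{\pm,j}(t)e^{\pm\ip{X_j}{\mu}}-\ip{X\beta^*}{\mu}$,
where the $a_{\pm,j}(t)$ are continuous, positive and have positive limits. The $\Psi_t$ are thus uniformly strongly convex. If $\mu_\infty$ minimizes their limit, then
$\frac d{dt}|\mu-\mu_\infty|^2\le-c|\mu-\mu_\infty|^2+C|\nabla\Psi_t(\mu_\infty)|^2$.
The last term tends to zero, so $\mu\to\mu_\infty$ and $r=\nabla\Psi_t(\mu)\to0$.
\end{proof}

A continuous local martingale $N$ started at $0$ satisfies $\prob(\exists s:N_s\ge a+b\langle N\rangle_s)\le e^{-2ab}$ for $a,b>0$. Hence, for $\alpha<1$ and $\eta>0$,
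\begin{equation}\label{eq:tilt}
\prob\Big(\sigma|W_{j,\tau}|\le\eta\big(\Lambda+\sigma^2\tau/4\big)\text{ for all }j,\tau\Big)\ge1-2d\,\alpha^{\eta^2}.
\end{equation}

\begin{proposition}\label{prop:ceiling}
Let $\gamma>0$, $\sigma\ge0$ and $\alpha,\eta\in(0,1)$. With probability at least $1-2d\alpha^{\eta^2}$, if $\tau_\infty<\infty$ then every interpolator $\beta'$ satisfies
\[
\boxed{(1-\eta)\sum_jv_j|\beta_{\infty,j}|\le(1+\eta)\sum_jv_j|\beta'_j|+d+\tfrac12|\beta'|^2,}
\]
where the weights $v_j\ge\Lambda$ are taken at $\tau_\infty$.
\end{proposition}
\begin{proof}
Let $\varphi(\beta)=\sum_j\int_0^{|\beta_j|}\arcsinh(se^{v_j}/2)\,ds$. By \eqref{eq:mirror}, $\nabla\varphi(\beta_\infty)-\sigma W_{\tau_\infty}$ lies in the row space of $X$. So $\beta_\infty$ minimizes the convex function $\varphi-\ip{\sigma W_{\tau_\infty}}{\cdot}$ among interpolators. The integrand lies between $v_j+\log s$ and $v_j+s$, so $-d\le\varphi(\beta)-\sum_jv_j|\beta_j|\le|\beta|^2/2$. Finally, $\sigma|W_j|\le\eta v_j$ on the event in \eqref{eq:tilt}.
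\end{proof}

For small $\alpha$, the noise can therefore only choose among near-minimizers of a weighted $\ell_1$ norm. We now build designs on which this choice decides recovery.

\subsection{Grouped Designs}

Fix $k\ge2$ and split the features into groups $I_1,\dots,I_k$ with $i\in I_i$. Let $i(j)$ be the group of feature $j$. Given $G\in\R^{n\times k}$, $Z\in\R^{n\times d}$ and $\eps>0$, set
\[
X_j=G_{i(j)}+\eps Z_j,\qquad\beta^*=e_1+\dots+e_k,\qquad\Delta_j=Z_j-Z_{i(j)}.
\]
Each group has one true feature $X_i$ and many near-copies $X_j=X_i+\eps\Delta_j$. Let $\Pi_G$ be the orthogonal projector onto the range of $G$, and let $\hat X$ have columns $\hat X_j=G_{i(j)}+(I-\Pi_G)\Delta_j$.

\begin{definition}
Let $0<\omega\le1/50$. The pair $(G,Z)$ is $\omega$-admissible if $n\ge k+3$, $\|G^TG-I\|\le\omega$, and:
\begin{itemize}
\item[(A1)] for every $i$ and every unit vector $e\in\R^n$, some $j\in I_i$ has $|\Delta_j-e|\le1/10$;
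\item[(A2)] if $\hat X\beta=\hat X\beta^*$ and $\beta\ne\beta^*$, then $\{\hat X_j:\beta_j\ne0\}$ spans $\R^n$.
\end{itemize}
\end{definition}

Condition (A1) says that the copies surround the true feature. Condition (A2) holds for almost every $Z$. Section~\ref{sec:gauss} shows that admissible pairs exist with $n=k+3$, for every $\omega$ and every large $d$.

\begin{theorem}\label{thm:lower}
Let $(G,Z)$ be admissible. There is $\eps_0>0$ such that the following holds for all $\eps\le\eps_0$, $\gamma\ge0$ and $\alpha>0$.
\begin{itemize}
\item[(a)] Every interpolator of minimum $\ell_1$ norm vanishes on the support of $\beta^*$.
\item[(b)] If $\sigma=0$, then almost surely
\begin{equation}\label{eq:fail}
\boxed{\inf_t|\beta_t-\beta^*|^2\ge\frac{k-1}2.}
\end{equation}
For every $\sigma$, the untilted minimizer $\beta^*_{\alpha_\infty}$ obeys the same bound.
\item[(c)] If $\sigma>0$, then \eqref{eq:fail} holds with probability at least $1-2d\,\alpha^{\eps^2/400}$.
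\end{itemize}
\end{theorem}
\begin{proof}
(a) By linear programming duality there is $\lambda$ with $|\ip{X_j}{\lambda}|\le1$ for all $j$, with equality on the support of every minimizer. If $\ip{X_i}{\lambda}=\pm1$ for some $i\le k$, then (A1) with $e=\pm\lambda/|\lambda|$ gives $j$ with $|\ip{X_j}{\lambda}|>1$, a contradiction.

(b) Let $F=(X_1,\dots,X_k)$. Choose $\eps_0\le1/3$ so that $\|F^TF-I\|\le2\omega$ for $\eps\le\eps_0$. Group $i$ contributes at least $1/2$ to $|\beta-\beta^*|^2$ if $\beta_i<1/4$, or if $\beta_j\ge\beta_i\ge0$ for another $j\in I_i$. We show that this covers all groups but one. We may assume that some $\beta_i\ge1/4$ with $i\le k$, so that $\lambda\ne0$.

Let $\bar\lambda=\lambda/|\lambda|$ and $\bar X_i=X_i/|X_i|$. Since $\sum_{i\le k}\ip{\bar X_i}{\bar\lambda}^2\le1.04/0.96<2(3/4)^2$, at most one $i$ has $\ip{\bar X_i}{\bar\lambda}>3/4$. For any other $i$, the unit vector $e$ along $\bar\lambda-\bar X_i$ has $\ip e{\bar\lambda}=-\ip e{\bar X_i}\ge8^{-1/2}>0.35$. Then (A1) gives $j\in I_i$ with $\ip{\Delta_j}{\bar\lambda}\ge1/4$, $\ip{\Delta_j}{\bar X_i}\le-1/4$ and $|\Delta_j|\le1.1$. Consequently
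\begin{equation}\label{eq:copy}
|X_j|\le|X_i|,\qquad\ip{X_j-X_i}{\lambda}\ge\eps|\lambda|/4.
\end{equation}
So $v_j\le v_i$ and $\theta_j\ge\theta_i$, and \eqref{eq:mirror} gives $\beta_j\ge\beta_i$ whenever $\beta_i\ge0$. By its optimality conditions, $\beta^*_{\alpha_\infty}$ has the form \eqref{eq:mirror} with $\theta=X^T\lambda$ for some $\lambda$, so the argument covers it too.

(c) The bound is vacuous unless $\alpha\le1/4$. Work on the event in \eqref{eq:tilt} with $\eta=\eps/20$, and put $D=\Lambda+\sigma^2\tau/4$. If $\beta_i\ge1/4$, then $\theta_i\ge v_i-\log4\ge D/2$. Hence $|\lambda|\ge(1/2-\eps/20)D/|X_i|\ge0.4D$. Now \eqref{eq:copy} gives $\theta_j-\theta_i\ge\eps|\lambda|/4-\eps D/10\ge0$, and we conclude as in (b).
\end{proof}

For comparison, the zero predictor has squared error $k$.

\subsection{Noisy-SGD Finds the Sparsest Interpolator}

\begin{theorem}\label{thm:main}
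Fix $k\ge2$ and $\gamma>0$ with $\gamma\notin\{1/k,1/(k-1)\}$. There is $\omega=\omega(k,\gamma)>0$ with the following property. Fix any $\omega$-admissible pair and any $\sigma\in(0,\omega]$. Let $\eps\to0$ and $\alpha\to0$ with $\eps^2\log(1/\alpha)\to0$.
\begin{itemize}
\item[(i)] If $\gamma<1/k$, then $\prob(\int L\,dt<\infty)\to1$, but $|\beta_\infty-\beta^*|^2\ge k/3$ with probability bounded away from zero.
\item[(ii)] If $1/k<\gamma<1/(k-1)$, then for every $\delta>0$,
\[
\boxed{\prob\Big(\int L\,dt<\infty\ \text{ and }\ |\beta_\infty-\beta^*|\le\delta\Big)\longrightarrow1.}
\]
\item[(iii)] If $\gamma>1/(k-1)$, then $\prob(\int L\,dt<\infty)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}[Idea of the proof]
The complete proof is in Appendix~\ref{app}. Near an interpolator, the residual has $k$ fast directions, one per group, and $n-k$ slow directions that relax at rate $O(\eps^2)$. In the clock $\tau$, the norm of the fast part resembles a Bessel process of dimension $k-1/\gamma$. When this dimension is positive, the loss has bursts, and each burst feeds noise into the slow directions.

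Away from $\beta^*$, the added noise has variance of order $\sigma^2\eps^2$ in every slow direction, while the SGD noise has variance $O(\eps^4)$. The former overwhelms the relaxation, so the process cannot stop there. Near $\beta^*$ the copies have tiny weights. Relaxation is linear in these weights and the noise variance is quadratic, and relaxation wins when $k-1/\gamma<1$. Meanwhile the tilt is a Brownian motion. It eventually points in a direction that suppresses all copies at once, and the process is then absorbed.
\end{proof}

\paragraph{Sharpness in $\alpha$.} If instead $\eps^2\log(1/\alpha)\to\infty$, Theorem~\ref{thm:lower}(c) shows that Noisy-SGD fails with probability tending to one, whatever $\gamma$ and $\sigma$. Too small an initialization thus destroys recovery.

\paragraph{Role of the tilt.} In regime (ii), $\beta_\infty$ is close to $\beta^*$, while $\beta^*_{\alpha_\infty}$ is far from it by Theorem~\ref{thm:lower}(b). No sharpening of Proposition 3 of \citet{sander} can explain this benefit of noise, since it comes from the very deviation that the proposition bounds.

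\section{Application to Gaussian Features}\label{sec:gauss}

\paragraph{Admissibility.} Fix $G$ of rank $k$ with $n\ge k+3$, and let the $Z_j$ be i.i.d.\ $\mathcal N(0,I_n/n)$. Covering the unit sphere by finitely many small balls shows that (A1) holds with probability tending to one as the smallest group size grows.

Condition (A2) holds almost surely. To see this, let $Z'_j=(I-\Pi_G)Z_j$. The equation $\hat X\beta=\hat X\beta^*$ says that $\beta$ sums to $1$ on each group and $\sum_j\beta_jZ'_j=\sum_{i\le k}Z'_i$. The support $J$ of $\beta$ then meets every group. Let $\mathcal D_J$ be the span of the differences $Z'_j-Z'_{j'}$ with $j,j'\in J$ in a common group. We must show $\dim\mathcal D_J=n-k$, and there are finitely many $J$ to consider.
\begin{itemize}
\item If $i\notin J$ for some $i\le k$, the equation puts $Z'_i$ in a translate of $\mathcal D_J$ determined by the other columns. This has probability zero when $\dim\mathcal D_J<n-k$.
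\item Otherwise $\sum_{j>k}\beta_j(Z'_j-Z'_{i(j)})=0$ is a nontrivial relation among vectors in general linear position. It involves more than $n-k$ of them, so they span.
\end{itemize}
Taking $G$ with orthonormal columns gives admissible pairs with $n=k+3$. For each $\eps$ the matrix $X$ has a density, so $\beta^*$ is almost surely the unique sparsest interpolator.

\paragraph{I.i.d.\ samples.} Now draw $n$ independent inputs $x\in\R^d$ with $x_j=g_{i(j)}+\eps g'_j$, where all $g_i,g'_j$ are independent standard normals. Let $\mathcal R(\beta)=\mathbb E\ip x{\beta-\beta^*}^2$ be the test loss.

\begin{corollary}\label{cor:gauss}
Fix $k\ge2$, $\gamma\in(1/k,1/(k-1))$, $\sigma\in(0,\omega(k,\gamma)]$ and $\delta\in(0,1)$. There are $n$ and $d_0$ such that, for every partition into groups of size at least $d_0$ and all small enough $\eps$, the following holds with probability at least $1-\delta$. Noisy-SGD from $\alpha=\eps$ converges, and $\mathcal R(\beta_\infty)\le\delta\eps^2$. Basis pursuit, GD and SGD have test loss at least $(k-1)\eps^2/2$, for any step size, initialization scale and stopping time.
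\end{corollary}
\begin{proof}
Here $G$ and $Z$ have i.i.d.\ $\mathcal N(0,1/n)$ entries. Choose $n$, then $d_0$, so that $(G,Z)$ is $\omega$-admissible with probability at least $1-\delta/2$. If $s\in\R^k$ lists the group sums of $\beta$, then $\mathcal R(\beta)=|s-\one|^2+\eps^2|\beta-\beta^*|^2$. An interpolator has $G(s-\one)=-\eps Z(\beta-\beta^*)$, so $\mathcal R(\beta)\le\eps^2(1+2\|Z\|^2)|\beta-\beta^*|^2$. Apply Theorems~\ref{thm:lower} and~\ref{thm:main} given $(G,Z)$, and use dominated convergence as $\eps\to0$.
\end{proof}

\section{Conclusion}

From a small initialization, added noise cannot move the solution out of the set of near-minimizers of a weighted $\ell_1$ norm. Inside that set it can find the sparsest point, even when basis pursuit, GD and SGD cannot. On grouped designs we have located the thresholds for this effect in both the step size and the initialization.

\section{Discussion}

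\paragraph{Scope.} Our theorems concern the diffusion \eqref{eq:sde}. The successful step sizes lie above the mean-square stability threshold, and we do not claim the same window for the discrete algorithm. The signal has equal nonzero entries, and the boundary cases are not treated. The sample size does not depend on $d$, but the required smallness of $\eps$ does. The tilt performs a blind search over supports, so the result describes the limit and does not give an efficient algorithm.

\paragraph{Privacy.} The limit interpolates the labels, and we make no privacy claim. The result does caution against treating weak added noise as a mild perturbation of SGD: an arbitrarily small $\sigma$ can change which features are selected.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app}

\subsection{Conventions}

Throughout, $\eps$ and $\alpha$ are as in the theorem and small enough, and $o(1)$ denotes a deterministic bound tending to zero. Positive constants $c,C$ may depend on everything except $\eps$ and $\alpha$. Starred constants $c_*,C_*$ and $O_*(\cdot)$ depend only on $(k,\gamma)$. We decrease $\omega$ finitely many times, always in terms of $(k,\gamma)$ alone.

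We use the clock $\tau\in[0,\tau_\infty)$. On this interval $\rho=|r|$ is positive, since points with $r=0$ are equilibria. For an It\^o process $Y$, we write $\A Y$ for its drift and $\Gamma(Y)$ for the density of its bracket. With $K=X\diag(\xi)X^T$, equation \eqref{eq:mirror} gives
\begin{align}
d\log u_{\pm,j}&=\pm\Big(-\frac{\ip{X_j}r}{2\gamma\rho^2}d\tau+\ip{X_j}{d\bar W}+\sigma dW_j\Big)-\frac{h_j}4d\tau,\label{eq:logu}\\
dr&=\Big(-\frac{Kr}{2\gamma\rho^2}+\frac14X(h\odot\beta)\Big)d\tau+K\,d\bar W+\sigma X\diag(\xi)\,dW.\label{eq:r}
\end{align}
The diffusion matrix of $r$ is $\Sigma=K^2+\sigma^2X\diag(\xi^2)X^T$.

Let $F=(X_1,\dots,X_k)$, so that $\|F^TF-I\|\le2\omega$. Let $\Pi$ be the orthogonal projector onto its range $E$, and put
\[
M_j=(I-\Pi)\Delta_j,\qquad z=\sum_{j>k}\beta_jM_j,\qquad\text{so that }(I-\Pi)r=\eps z.
\]
By (A1), for every group $i$ and every $e\in E^\perp$,
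\begin{equation}\label{eq:span}
\max_{j\in I_i\setminus\{i\}}\ip{M_j}e\ge0.9|e|.
\end{equation}

\subsection{Unstable Interpolators, and Proof of (iii)}

By \eqref{eq:mirror} we always have $|\beta_j|\le\xi_j\le|\beta_j|+2\alpha^2$. Apply Proposition~\ref{prop:ceiling} with $\eta=1/2$ and $\beta'=\beta^*$. The weights tend to infinity and their ratios tend to $1$, so
\begin{equation}\label{eq:bounded}
\prob(\tau_\infty<\infty,\ \|\xi_\infty\|_1>4k)\to0.
\end{equation}

\begin{lemma}\label{lem:unstable}
Let $\gamma>1/k$ and $\delta>0$. For small $\eps$ and $\alpha$,
\[
\prob(\tau_\infty<\infty,\ \|\xi_\infty\|_1\le4k,\ |\beta_\infty-\beta^*|\ge\delta)=0.
\]
If $\gamma>1/(k-1)$, this also holds with $\delta=0$.
\end{lemma}
\begin{proof}
Call $u>0$ a candidate if $r=0$, $\|\xi\|_1\le4k$ and $\xi_j\le|\beta_j|+2\alpha^2$ for all $j$. It suffices to exclude limits of two kinds:
\begin{itemize}
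\item \emph{far} candidates, with $|\beta-\beta^*|\ge\delta$ for a fixed $\delta>0$;
\item when $\gamma>1/(k-1)$, \emph{near} candidates, with $|\beta-\beta^*|\le\omega/\sqrt d$.
\end{itemize}
Freeze $K$ and $\Sigma$ at such a candidate. In Steps 1--3, $r\neq0$ is a free variable, $\A_0=-\ip{Kr}{\nabla}/(2\gamma\rho^2)+\frac12\tr(\Sigma\nabla^2)$, and $\Gamma$ uses the frozen $\Sigma$. Constants are uniform over candidates of the given kind.

\emph{Step 1: spectrum.} At a candidate the group sums of $\beta$ are $1+O(\eps)$. So the group sums $s_i$ of $\xi$ are at least $1-O(\eps)$. We have $K=G\diag(s)G^T+O(\eps)$, and $e^TKe\le C\eps^2|e|^2$ on $E^\perp$. By the min-max principle, $K$ has $k$ eigenvalues in $[1-2\omega,C]$ and $m=n-k\ge3$ eigenvalues in $(0,C\eps^2]$. Write $r=(r_1,r_2)$ and $K=K_1\oplus K_2$ along the corresponding eigenspaces, and let $f=|r_2|^2/\rho^2$. From $K^2\preceq\Sigma\preceq K^2+4k\sigma^2K$ we get $K_2^2\preceq\Sigma_{22}\preceq C\eps^2I$.

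At far candidates we also have $\Sigma\succeq c\eps^2I$. Indeed, $X=(\Pi+\eps(I-\Pi))\hat X^\eps$, where $\hat X^\eps_j=\Pi X_j+M_j\to\hat X_j$, and $\hat X^\eps\beta=\hat X^\eps\beta^*$. Any limit point $\beta$ of far candidates as $\eps\to0$ has $\hat X\diag(\beta^2)\hat X^T\succ0$ by (A2). By compactness, $\hat X^\eps\diag(\beta^2)(\hat X^\eps)^T\succeq cI$ for small $\eps$. The claim follows because $\xi_j\ge|\beta_j|$ and $\sigma>0$.

\emph{Step 2: fast directions.} Let $P=r_1^TK_1^{-1}r_1+|r_2|^2$, which is comparable to $\rho^2$. Since $\tr(K_1^{-1}\Sigma_{11})\ge\tr K_1$, for small $\omega$ we have
\[
0<k(1-2\omega)-1/\gamma\le\A_0P\le C,\qquad\Gamma(P)\le4(\|K\|+4k\sigma^2)P.
\]
Hence, for $q\in(0,1)$,
\[
\A_0P^q\ge qP^{q-1}\big[k(1-2\omega)-1/\gamma-2(1-q)(\|K\|+4k\sigma^2)\big].
\]
For far candidates, fix $q$ close enough to $1$ that the bracket is at least some $c>0$. For near candidates, $\|K\|\le1+3\omega$ and $k-1/\gamma>1$, so for small $\omega$ we can achieve this with a fixed $q<1/2$.

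\emph{Step 3: slow directions.} Let $S=r_2^T\Sigma_{22}^{-1}r_2$. Then $\Gamma(S)=4S$ and $|\A_0S-m|=\Theta$, where $\Theta=|r_2^T\Sigma_{22}^{-1}K_2r_2|/(\gamma\rho^2)$. Put $N=S+\eta_0P$ and $Y=N/P$. By Cauchy--Schwarz, $\Gamma(N)\le(4+C\eta_0)N\le5N$ for a small constant $\eta_0>0$. Therefore
\begin{equation}\label{eq:logN}
N\A_0\log N\ge m-\Theta-5/2\ge1/2-\Theta.
\end{equation}
Also $Y\ge\max(\eta_0,cf/\eps^2)$. From $\Sigma_{22}\succeq K_2^2$ we get $\Theta\le\sqrt S|r_2|/(\gamma\rho^2)\le C\sqrt{fY}$. We claim that
\begin{equation}\label{eq:Theta}
\Theta\le o(1)\,Y^{1-q}.
\end{equation}
At far candidates, Step 1 gives $\Theta\le Cf$, while $Y^{1-q}\ge c\eps^{-2(1-q)}f$. At near candidates, $Y^{1/2-q}\ge c\eps^{-(1-2q)}\sqrt f$. This proves \eqref{eq:Theta}.

Now apply the product rule to $Y^{-q}=P^qN^{-q}$. Step 2 gives $N^{-q}\A_0P^q\ge cY^{1-q}/N$. Convexity gives $P^q\A_0N^{-q}\ge-qY^{-q}(\A_0N)/N\ge-CY^{1/2-q}/N$. The cross term is at most $CY^{1/2-q}/N$ in absolute value. As $Y\ge\eta_0$,
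\[
N\A_0Y^{-q}\ge cY^{1-q}-CY^{1/2-q}\ge c'Y^{1-q}-C'.
\]
By \eqref{eq:logN} and \eqref{eq:Theta}, the function $\Psi=\log N+Y^{-q}/(4C')$ satisfies $\A_0\Psi\ge1/(4N)$ for small $\eps$.

\emph{Step 4: unfreezing.} Fix such an $\eps$. The gradient and Hessian of $\Psi$ are homogeneous of degrees $-1$ and $-2$. By \eqref{eq:r}, $\rho^2|\A\Psi-\A_0\Psi|$ tends to zero as $u$ approaches the candidate, while $\rho^2/N$ is bounded below. So $\A\Psi\ge0$ on a neighbourhood $O$ of the candidate. Countably many such neighbourhoods cover the candidates to be excluded.

Suppose $\tau_\infty<\infty$ and the limit lies in $O$. Then the process stays in $O$ from some rational time until $\tau_\infty$, and $\Psi\to-\infty$ because $r\to0$. The martingale part of $\Psi$ must then tend to $-\infty$. For a continuous local martingale this has probability zero.
\end{proof}

Lemma~\ref{lem:unstable} and \eqref{eq:bounded} prove (iii). They also reduce (ii) to showing that $\prob(\tau_\infty<\infty)\to1$.

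\subsection{Global Estimates}\label{app:global}

From now on $\gamma<1/(k-1)$, and hence $\gamma<2/k$. Define the logarithmic group masses $y_i=\log\sum_{j\in I_i}u_{+,j}$, and let $b=e^y-\one\in\R^k$. We compare their dynamics with the generator
\[
\Lo=\ip{\mathfrak b(y)}{\nabla}+\tfrac12\tr\nabla^2,\qquad\mathfrak b(y)=-\frac b{2\gamma|b|^2}-\frac14\one.
\]
The radius $\iota\in(0,1)$ below will be chosen later in terms of $(k,\gamma)$ only.

\begin{lemma}\label{lem:U}
There are $c_U>0$ and a $C^2$ function $U$ on $\R^k$, depending only on $(k,\gamma,\iota)$, such that $U$ has bounded first and second derivatives, is constant on $\{|y|\le\iota/2\}$, and satisfies
\[
\Lo U\le-2c_U\ \text{ on }\{|y|\ge\iota\},\qquad U(y)\ge\|y\|_\infty,\qquad U(-a\one)\le a+C_*\ \text{ for }a\ge0.
\]
\end{lemma}
\begin{proof}
Write $\bar y$, $y_{\max}$ and $y_{\min}$ for the mean, largest and smallest coordinate. Let $4\kappa=\min(\frac1{2\gamma k}-\frac14,\frac14)>0$ and
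\[
U_1=\frac2\kappa\log\Big(1+\sum_ie^{\kappa y_i}\Big)-\bar y,\qquad U_2=\sqrt{A^2+|y-\bar y\one|^2},\qquad U_3=-e^{-A'|y|^2}.
\]
As $y_{\max}\to+\infty$, we have $\mathfrak b\to-\one/4$ and $\ip\one{\nabla U_1}\to1$. As $y_{\max}\to-\infty$, we have $\mathfrak b\to(\frac1{2\gamma k}-\frac14)\one$ and $\ip\one{\nabla U_1}\to-1$. Since $\frac12\tr\nabla^2U_1\le\kappa$, there is $\ell$ with $\Lo U_1\le-2\kappa$ when $|y_{\max}|\ge\ell$. Moreover $\Lo U_1$ is bounded on $\{|y|\ge\iota\}$.

Next, $\Lo U_2\le\big(\frac k2-\frac{\ip{y-\bar y\one}b}{2\gamma|b|^2}\big)/U_2$, and
\[
\ip{y-\bar y\one}b=\frac1k\sum_{i<l}(y_i-y_l)(e^{y_i}-e^{y_l})\ge\frac1k(y_{\max}-y_{\min})(e^{y_{\max}}-e^{y_{\min}}).
\]
So $\Lo U_2\le k/(2A)$ for all $y\ne0$. As $|y|\to\infty$ with $|y_{\max}|\le\ell$, we have $\limsup\Lo U_2\le-c_*$, with $c_*$ independent of $A$. Choosing $A_2\ge1$ large and then $A$ large gives $\Lo(U_1+A_2U_2)\le-\kappa$ outside a ball.

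The drift $\mathfrak b$ is bounded on $\{|y|\ge\iota\}$. So for large $A'$,
$\Lo U_3=A'e^{-A'|y|^2}(2\ip{\mathfrak b}y+k-2A'|y|^2)$
is negative on that set. Take $U=U_1+A_2U_2+A_3U_3$, with $A_3$ large enough to handle the remaining compact annulus. Modify $U$ inside $\{|y|<\iota\}$ to be constant on $\{|y|\le\iota/2\}$, and add a large constant. The lower bound follows from $U_1+U_2\ge2\max(0,y_{\max})-y_{\min}\ge\|y\|_\infty$. The bound at $-a\one$ is immediate.
\end{proof}

Let $\zeta$ be the minimum of $\tau_\infty$ and the first time that $\|u_-\|_1\ge\alpha$ or $|\Pi\lambda|\ge4\sqrt k(\Lambda+\tau)$. Before $\zeta$,
\begin{equation}\label{eq:rb}
|r-Fb|\le o(1)(1+|b|).
\end{equation}
Put $\pi_j=u_{+,j}e^{-y_{i(j)}}$ and $\tilde X_i=\sum_{j\in I_i}\pi_jX_j=X_i+O(\eps)$. By \eqref{eq:logu}, with sums over $j\in I_i$,
\begin{equation}\label{eq:y}
dy_i=\Big(-\frac{\ip{\tilde X_i}r}{2\gamma\rho^2}+\frac14\sum\pi_jh_j-\frac12|\tilde X_i|^2-\frac{\sigma^2}2\sum\pi_j^2\Big)d\tau+\ip{\tilde X_i}{d\bar W}+\sigma\sum\pi_j\,dW_j.
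\end{equation}
Before $\zeta$ and on $\{|y|\ge\iota/2\}$, the drift and diffusion matrix of $y$ therefore differ from $\mathfrak b(y)$ and $I$ by $O_*(\omega)+o(1)$. For small $\omega$ we obtain, before $\zeta$,
\begin{equation}\label{eq:AU}
\A U\le-c_U\ \text{ on }\{|y|\ge\iota\},\qquad\A U\le C_*\ \text{ and }\ \Gamma(U)\le C_*\ \text{ everywhere}.
\end{equation}
Let $\mathsf M$ be the martingale part of $U(y)$, stopped at $\zeta$. Define
\[
\Xi(\tau)=1+\sup_{s\le\tau}(|\bar W_s|+|W_s|+|\mathsf M_s|),\qquad\nu=\eps(I-\Pi)(\lambda-\bar W),\qquad V_j=\sigma(W_j-W_{i(j)})\quad(j>k).
\]
Then $V$ is a nondegenerate Brownian motion in $\R^{d-k}$, and $d\nu=-\eps^2z\,d\tau/(2\gamma\rho^2)$.

\begin{lemma}\label{lem:global}
Let $\mathsf e=C\eps(\Lambda+\tau+\Xi)$ for a suitable $C$. For $\tau<\zeta$,
\begin{gather}
\big|\log(u_{\pm,j}/u_{\pm,i(j)})\mp(\ip{M_j}\nu+V_j)\big|\le\mathsf e\qquad(j>k),\label{eq:ratio}\\
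\ip z\nu\ge\Big(\sum_{j>k}\xi_j\Big)\big(0.9|\nu|-(\max V-\min V)-2\mathsf e-\log d\big),\label{eq:inward}\\
|\nu|\le C(\Xi+\mathsf e),\qquad\max\big(U(y),\|\log u_+\|_\infty\big)\le(\Lambda-c_U\tau)_++C(\Xi+\mathsf e).\label{eq:apriori}
\end{gather}
Moreover, $\prob(\zeta=\tau_\infty)\to1$.
\end{lemma}
\begin{proof}
For $i=i(j)$ we have $\theta_j-\theta_i=\ip{M_j}\nu+V_j+\eps\ip{\Delta_j}{\Pi\lambda}+\eps\ip{M_j}{\bar W}$ and $|h_j-h_i|\le C\eps$. This gives \eqref{eq:ratio}.

For at most $d$ real numbers $l_j$, their average with weights proportional to $e^{l_j}$ is at least $\max_jl_j-\log d$. Apply this to $l_j=\log(u_{\pm,j}/u_{\pm,i})$, $j\in I_i\setminus\{i\}$, for each sign and each group. With \eqref{eq:span} and \eqref{eq:ratio}, summing over signs and groups gives \eqref{eq:inward}.

By \eqref{eq:inward}, $|\nu|$ decreases whenever it exceeds the nondecreasing process $C(\Xi+\mathsf e)$. As $\nu_0=0$, this bounds $|\nu|$. To bound $U$, integrate \eqref{eq:AU} from the last visit to $\{|y|\le\iota\}$. If there was none, integrate from time $0$, where $U\le\Lambda+C$. Finally, \eqref{eq:ratio} gives $|\log u_{+,j}-y_{i(j)}|\le C(\Xi+\mathsf e)$ for all $j$, which completes \eqref{eq:apriori}.

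By the maximal inequality preceding \eqref{eq:tilt}, with probability tending to one $\Xi(\tau)\le\Lambda^{-1/4}(\Lambda+\tau)$ for all $\tau$. On this event $\|\log u_+\|_\infty\le\Lambda+o(1)(\Lambda+\tau)$ before $\zeta$. By \eqref{eq:mirror},
\begin{equation}\label{eq:minus}
\log u_{-,j}=-2\Lambda-h_j\tau/2-\log u_{+,j},
\end{equation}
which is then at most $-3\Lambda/4$. So $\|u_-\|_1\le d\alpha^{3/2}\le\alpha/2$. Likewise $|\ip{X_i}\lambda|\le(2+o(1))(\Lambda+\tau)$ for $i\le k$, so $|\Pi\lambda|\le3\sqrt k(\Lambda+\tau)$. By continuity, neither threshold in the definition of $\zeta$ is reached.
\end{proof}

\subsection{Local Estimates}

Assume $1/k<\gamma<1/(k-1)$, and fix $p$ with $1<p<2-(k-1/\gamma)$. Blocks now refer to $E\oplus E^\perp$. Thus $r=(r_1,r_2)$ with $r_2=\eps z$, and we put $f=|r_2|^2/\rho^2$.

Suppose $\tau<\zeta$ and $\rho\le\rho_0\le1/8$. By \eqref{eq:rb}, $|b|\le1.1\rho_0+o(1)$, so $e^{y_i}\in[3/4,5/4]$. Also $K=F\diag(e^y)F^T+o(1)$. Hence $K$ and $\Sigma$ are within $O_*(\rho_0+\omega)+o(1)$ of $\Pi$ in trace norm. By \eqref{eq:r},
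\[
\A\rho^p=\frac p2\rho^{p-2}\Big[\tr\Sigma-\frac{r^TKr}{\gamma\rho^2}-(2-p)\frac{r^T\Sigma r}{\rho^2}+\frac12\ip r{X(h\odot\beta)}\Big].
\]
The bracket equals $k-(1/\gamma+2-p)(1-f)+O_*(\rho_0+\omega)+o(1)$. So we can fix $\rho_0,c_0,C_0>0$, depending only on $(k,\gamma)$, such that for small $\omega$
\begin{equation}\label{eq:rhop}
\A\rho^p\le\rho^{p-2}(-3c_0+C_0f)\qquad\text{when }\tau<\zeta\text{ and }\rho\le\rho_0.
\end{equation}
Take $\iota=\rho_0/8$ in Section~\ref{app:global}. By \eqref{eq:rb}, $\rho\ge\rho_0/2$ then implies $|y|\ge\iota$.

The next lemma will cancel the term $C_0f$ when all copies have small weights of similar size.

\begin{lemma}\label{lem:Q}
Let $\eta'=(p-1)/4$, $a\ge\eps^{p-2}$ and $\delta_\pm=e^{-(1\mp\eta')a}$. Define
\[
J=K_{21}K_{11}^{-1},\qquad g=\frac{r_2-Jr_1}{\eps\delta_+},\qquad Q=\rho^2+|g|^2.
\]
Suppose $\tau<\zeta$, $\rho\le\rho_0$ and $\delta_-/2\le\xi_j\le3\delta_+$ for all $j>k$. Then $Q\le C$ and
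\[
\A Q^{p/2}\le\rho^{p-2}(C-D_\eps f),
\]
where $C$ and $D_\eps$ do not depend on $a$, and $D_\eps\to\infty$.
\end{lemma}
\begin{proof}
We have $K_{11}\succeq cI$, $K_{21}=\eps\sum_{j>k}\xi_jM_j(\Pi X_j)^T$ and $K_{22}=\eps^2\sum_{j>k}\xi_jM_jM_j^T$. Thus $J$ and its first two derivatives in the variables $\log u_{\pm,j}$ are $O(\eps\delta_+)$. So is $r_2$, whence $|g|\le C$ and $Q\le C$. Since $\delta_+^2=o(\delta_-)$, \eqref{eq:span} shows that $\hat K=K_{22}-JK_{12}$ satisfies $c\eps^2\delta_-I\preceq\hat K\preceq C\eps^2\delta_+I$.

By \eqref{eq:r}, the drift of $dr_2-J\,dr_1$ is $-\hat Kr_2/(2\gamma\rho^2)+O(\eps\delta_+)$, and its diffusion coefficient is $O(\eps\delta_+)$. By \eqref{eq:logu}, $J$ has drift $O(\eps\delta_+/\rho)$ and diffusion coefficient $O(\eps\delta_+)$. So the terms $(dJ)r_1$ and $d\langle J,r_1\rangle$ also have coefficients $O(\eps\delta_+)$. Since $\A\rho^2\le C$,
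\[
\A Q\le C-\frac{\ip{r_2-Jr_1}{\hat Kr_2}}{\gamma\eps^2\delta_+^2\rho^2}\le C-c\,\frac{\delta_-}{\delta_+^2}f.
\]
Here we used $|\ip{Jr_1}{\hat Kr_2}|\le C\eps^3\delta_+^2\rho^2$. Concavity gives $\A Q^{p/2}\le\frac p2Q^{p/2-1}\A Q$, and $\rho^2\le Q\le C\rho^2/(\eps\delta_+)^2$. Therefore
\[
\A Q^{p/2}\le\rho^{p-2}\big(C-c\,\eps^{2-p}\delta_-\delta_+^{-p}f\big).
\]
Finally $\delta_-\delta_+^{-p}\ge e^{\eta'a}$, so we may take $D_\eps=c\,\eps^{2-p}\exp(\eta'\eps^{p-2})$.
\end{proof}

\subsection{Proof of (ii)}

It remains to show that $\prob(\tau_\infty<\infty)\to1$. Because $p>1$ and $\eps^2\Lambda\to0$, we can choose $R$ with
\[
\sqrt\Lambda=o(R),\qquad\eps^{p-2}=o(R),\qquad\eps R=o(1).
\]
Fix $\eta>0$ with $(3+10\max_j|\Delta_j|)\eta\le\eta'$.

\paragraph{A favourable tilt.} Let $\tau_1$ be the first time that $-V_d\ge R$ and $\|V-V_d\one\|_\infty\le\eta|V_d|$. Put $a=-V_d(\tau_1)$, and let $\tau_2$ be the first later time that $\|V+a\one\|_\infty=2\eta a$. These times depend on $W$ only.

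The target set contains all large points of an open cone. By scaling, $V$ visits it at arbitrarily large times with positive probability, hence almost surely by the zero--one law. So $0<\tau_1<\tau_2<\infty$ almost surely. Again by scaling, the law of $(\tau_1,\tau_2)/R^2$ does not depend on $R$. With Doob's inequality for $\Xi$, it follows that the event
\[
\mathcal G_H=\big\{\tau_1\ge R^2/H,\ \ \tau_2-\tau_1\ge R^2/H,\ \ \tau_2<HR^2,\ \ \Xi(HR^2)<HR\big\}
\]
has probability tending to one as $H\to\infty$, uniformly in small $\eps$ and $\alpha$.

Fix $H$, and let $C_H$ denote constants that may also depend on $H$. Set
\[
\tau_3=\min\big(\zeta,\ \tau_2,\ HR^2,\ \inf\{\tau:\Xi(\tau)\ge HR\}\big),\qquad\mathcal F=\{R^2/H\le\tau_1<\tau_3\}.
\]
The event $\mathcal F$ is known at time $\tau_1$. We will prove
\begin{equation}\label{eq:duration}
\mathbb E\big[(\tau_3-\tau_1)\,1_{\mathcal F}\big]\le C_H\,\eps^{p-2}R=o(R^2).
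\end{equation}
This suffices. On $\mathcal G_H\cap\{\zeta=\infty\}$, the event $\mathcal F$ holds and $\tau_3-\tau_1\ge R^2/H$. By Markov's inequality this has probability $o(1)$. Letting $H\to\infty$ gives $\prob(\zeta=\infty)\to0$, and Lemma~\ref{lem:global} concludes.

We work on $\mathcal F$ during $[\tau_1,\tau_3)$. There $\mathsf e=o(R)$ and $\Lambda\le c_U\tau$. So $a$, $|\nu|$, $U(y)$ and $\|\log u_+\|_\infty$ are at most $C_HR$, by \eqref{eq:apriori} and the definition of $\tau_3$. By \eqref{eq:minus}, $u_{-,j}\le e^{-a}$. By \eqref{eq:inward}, whenever $|\nu|\ge10\eta a$,
\begin{equation}\label{eq:nudrift}
\ip z\nu\ge\Big(\sum_{j>k}\xi_j\Big)(0.9|\nu|-5\eta a)\ge c|z||\nu|,\qquad\text{so that}\quad\A|\nu|\le-c\,\eps^2|z|/\rho^2.
\end{equation}
Let $\tau'$ be the minimum of $\tau_3$ and the first time $\tau\ge\tau_1$ with $|\nu|\le10\eta a$. By \eqref{eq:nudrift}, $|\nu|\le10\eta a$ throughout $[\tau',\tau_3)$.

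We use two standard facts. By the It\^o--Tanaka formula, $\min(Y,l)$ is $\int1_{\{Y<l\}}dY$ plus a nonincreasing process. A nonnegative continuous semimartingale whose finite variation part decreases at rate at least $c$ can run for an expected time at most its initial value divided by $c$. Fix $\eta_1>0$ so that $\eta_1\A U\le c_0$ in \eqref{eq:AU}.

\paragraph{First stage: $[\tau_1,\tau')$.} When $\rho\le\rho_0$ we have $|z|\le C$ and $\rho\ge\eps|z|$, so
\[
\rho^{p-2}f\le(\eps|z|)^p/\rho^2\le C\eps^p|z|/\rho^2.
\]
By \eqref{eq:nudrift}, the drift of $C_1\eps^{p-2}|\nu|$ cancels the term $C_0\rho^{p-2}f$ in \eqref{eq:rhop} if the constant $C_1$ is large. Consider
\[
\min(\rho^p,\rho_0^p)+\eta_1U(y)+C_1\eps^{p-2}|\nu|.
\]
Its drift is at most $-2c_0$ when $\rho<\rho_0$. Otherwise $|y|\ge\iota$, and its drift is at most $-\eta_1c_U$. Its initial value is at most $C_H\eps^{p-2}R$, which bounds the expected length of this stage up to a constant.

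\paragraph{Second stage: $[\tau',\tau_3)$.} By \eqref{eq:ratio} and the choice of $\eta$, we have $|\log(u_{+,j}/u_{+,i(j)})+a|\le\eta'a$ for $j>k$. When $\rho\le\rho_0$, this gives $u_{+,i}\in[1/2,2]$ for $i\le k$ and $\delta_-/2\le\xi_j\le3\delta_+$ for $j>k$. So Lemma~\ref{lem:Q} applies. With its constant $C$, fix $\eta_2>0$ such that $\eta_2C\le c_0$ and $\eta_2C^{p/2}\le\rho_0^p/2$. For small $\eps$ we have $\eta_2D_\eps\ge C_0$. Consider
\[
\min\big(\rho^p+\eta_2Q^{p/2},\ \rho_0^p\big)+\eta_1U(y).
\]
If the first argument of the minimum is strictly smaller, then $\rho<\rho_0$. The drift is then at most $-c_0$, by \eqref{eq:rhop} and Lemma~\ref{lem:Q}. Otherwise $\rho\ge\rho_0/2$, so $|y|\ge\iota$ and the drift is at most $-\eta_1c_U$. The initial value is at most $C_HR$. Adding the two stages proves \eqref{eq:duration}, and hence (ii). \qed

\subsection{Proof of (i)}

Let $\gamma<1/k$ and $\psi(y)=\sum_i(e^{y_i}-y_i-1)$. Then $\Lo\psi=-\frac1{2\gamma}+\frac14\sum_i(e^{y_i}+1)$. So there is $\psi_0>0$ with $\Lo\psi\le-c_*$ on $\{\psi\le2\psi_0\}$. Let $\chi$ be smooth, concave and nondecreasing, equal to the identity on $[0,\psi_0]$ and constant on $[2\psi_0,\infty)$. Then $\Lo\chi(\psi)\le0$. Choose $\iota$ so that $\psi<\psi_0$ on $\{|y|\le\iota\}$, and put
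\[
\Phi=\sum_{i\le k}(y_i-\log u_{+,i})+\|u_-\|_1\ge0.
\]
We bound the drift of $\chi(\psi)+\Phi$ before $\zeta$.
\begin{itemize}
\item On $\{|y|\le\iota\}$ this function equals $\|\xi\|_1-\sum_{i\le k}(1+\log u_{+,i})$. By \eqref{eq:logu} its drift is $-\frac1{2\gamma}+\frac14\sum_jh_j(\xi_j+\beta_j^*)\le-c_*+O_*(\omega)+o(1)$.
\item On $\{|y|\ge\iota\}$, equations \eqref{eq:logu} and \eqref{eq:y} give $\A\Phi\le k\sigma^2/2+o(1)$ and $\A\chi(\psi)\le O_*(\omega)+o(1)$.
\end{itemize}
Choose a small $\eta_*>0$ depending on $(k,\gamma)$, and then a small $\omega$. By \eqref{eq:AU}, the nonnegative process $\chi(\psi)+\Phi+\eta_*U$ has drift at most $-c$ before $\zeta$. Its bracket has bounded density, and its initial value is at most $C\Lambda$. By Chebyshev's inequality and Lemma~\ref{lem:global}, there is $C'$ such that $\zeta=\tau_\infty\le C'\Lambda$ with probability tending to one.

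On that event, $y$ reaches $\{|y|\le\iota\}$ before $\tau_\infty$, by \eqref{eq:rb} and Lemma~\ref{lem:conv}. It starts at $-\Lambda\one+O(1)$ and has bounded coefficients until then. So there is $c'>0$ such that, with probability tending to one, $c'\Lambda<\tau_\infty=\zeta\le C'\Lambda$ and $\Xi(C'\Lambda)\le\Lambda$. In that case $\mathsf e\le C\eps\Lambda=o(\sqrt\Lambda)$ before $\tau_\infty$.

By Brownian scaling, the event
\[
\big\{V_j(\tau)\ge\sqrt\Lambda\ \text{ for all }j>k\text{ and }\tau\in[c'\Lambda,C'\Lambda]\big\}
\]
has a positive probability that does not depend on $\Lambda$. Suppose both events hold and $\tau\in[c'\Lambda,\tau_\infty)$. By \eqref{eq:span}, each group $i$ contains some $j>k$ with $\ip{M_j}\nu\ge0$, and \eqref{eq:ratio} gives $u_{+,j}\ge u_{+,i}$. Thus $|u_+-\beta^*|^2\ge k/2$. Since $\|u_-\|_1\le\alpha$, we conclude that $|\beta_\infty-\beta^*|^2\ge k/3$. \qed

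\end{document}
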